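# Differentiated Aggregation Can Destabilize Drift Correction in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether drift correction remains safe when different parts of a model are aggregated at different frequencies. We study FedALS + SCAFFOLD, which aggregates the head every $\tau$ local steps and the representation extractor every $\alpha\tau$ steps, with a control variate for each part. On strongly convex, $L$-smooth losses, each of its two ingredients converges for every learning rate $\eta\le 1/L$. We first show that their combination does not. For every $\alpha\ge2$, it diverges geometrically on some two-client problem once $\eta\tau L\ge C\alpha$. We then prove linear convergence when $\eta\tau L\le c\sqrt\alpha$, so aggregating the extractor less often permits a larger learning rate. For quadratic losses, $\eta\tau L\le c\alpha/\log\alpha$ suffices, which is optimal up to the logarithm for $\alpha\geq100$. Finally, aggregating the extractor at random times restores convergence for all $\tau$ and $\alpha$.

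## 1 Introduction

Federated learning saves communication by letting clients take several local steps between aggregations. On non-iid data these steps cause client drift, which SCAFFOLD corrects with control variates (Karimireddy et al., 2020). Gholami and Seferoglu (2025) save communication in a second way. Their algorithm FedALS aggregates the head every $\tau$ steps and the much larger representation extractor only every $\alpha\tau$ steps. They regard the two techniques as complementary and evaluate a hybrid, their Algorithm 4, without a convergence analysis.

The hybrid contains two feedback loops that act on the same model with different periods. This raises a question: *for which pairs of aggregation periods is drift correction stable?* We make the following contributions.

*<u>Contribution I:</u> Divergence.* We show that the hybrid can fail for every integer $\alpha\ge2$, with exact gradients and strongly convex losses. In particular, inserting one extra head aggregation halfway through each SCAFFOLD round can turn a convergent method into a divergent one. The next example shows the simplest mechanism.

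**Example 1.** Two clients train one head parameter and one extractor parameter. Their quadratic losses have one very stiff direction and one flat direction, which makes a small angle $\vartheta$ with the extractor axis. The head's control variate makes the clients' disagreement oscillate with frequency $\vartheta$, and the extractor's control variate samples this oscillation every $\alpha$ rounds. In the stiff limit, each extractor aggregation multiplies the amplitude by
$$
\lambda=\cos^\alpha\vartheta\,\Big(\cos\alpha\vartheta-\frac{\cot\vartheta}{\alpha}\sin\alpha\vartheta\Big). \tag{1}
$$
For $\alpha=100$ and $\alpha\vartheta=5\pi/6$, we have $\lambda<-1.02$. Appendix A turns this into a counterexample with finite stiffness.

*<u>Contribution II:</u> Convergence with two periods.* We prove linear convergence to the exact minimizer for learning rates up to order $\min\{1/L,\sqrt\alpha/(\tau L)\}$. For quadratics, $\sqrt\alpha$ improves to $\alpha/\log\alpha$, which nearly matches the counterexample. To our knowledge, these are the first guarantees for this algorithm.

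*<u>Contribution III:</u> A schedule that is always stable.* If a coin decides when the extractor is aggregated, no condition relating $\tau$ and $\alpha$ is needed.

## 2 Related Work

Analyses of SCAFFOLD treat one aggregation period $\tau$. Karimireddy et al. (2020) use learning rates of order $1/(\tau L)$, and Mangold et al. (2025) assume $\eta\tau(L+\mu)\le1$. Tovmasyan et al. (2026) give sharp rates under Hessian similarity. None of these results covers two periods. Applied to the longer period, the customary condition would read $\eta\lesssim1/(\alpha\tau L)$. Up to the cap $1/L$, our condition is weaker by a factor $\alpha^{3/2}$, and by $\alpha^2/\log\alpha$ for quadratics. Khandelwal et al. (2026) relate SCAFFOLD's difficulties in deep learning to the edge of stability. Our counterexamples have a different cause, since all their local gradient steps are contractions.

Several methods treat blocks differently. Lee et al. (2023) adapt layer-wise aggregation periods without control variates, and Li et al. (2023) apply control variates only to the final layers, with one period. ProxSkip (Mishchenko et al., 2022) and RandProx (Condat and Richtárik, 2023) update control variates at random. Our Lyapunov functions and Section 5 follow their approach. The closest deterministic work is by Zhang and Jaillet (2025), who design a primal-dual method whose dual blocks are updated at different rates. Their updates differ from SCAFFOLD's, so their result does not decide our question.

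Our negative result is similar in spirit to the divergence of multi-block ADMM (Chen et al., 2016). The oscillation in Example 1 is the known spiral of the Douglas–Rachford method for two lines (Bauschke et al., 2014). Our convergence proof builds on the suffix-averaging argument of Shamir and Zhang (2013), and on gradient descent estimates of the kind used by Teboulle and Vaisbourd (2023).

## 3 Background and Problem Statement

### 3.1 Preliminaries and Notation

There are $K$ clients. The model $\theta=[\phi,h]\in\mathbb R^d$ consists of an extractor $\phi$ and a head $h$. Client $k$ has an empirical risk $R_k$ that is $\mu$-strongly convex and $L$-smooth in $\theta$, and $\theta^*$ minimizes $\sum_kR_k$. Gradients are exact, all clients participate, and $\tau,\alpha$ are positive integers. **Throughout, $0<\eta\le1/L$.** We write
$$
s=\eta\tau L\le\tau,\qquad m=\eta\tau\mu .
$$

### 3.2 FedALS + SCAFFOLD

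Clients start from a common model and hold control variates $c_k=[c_k^\phi,c_k^h]$ with $\sum_kc_k=0$. A local step is $\theta_k\leftarrow\theta_k-\eta(\nabla R_k(\theta_k)-c_k)$. Bars denote averages over clients. A *round* consists of $\tau$ local steps followed by
$$
c_k^h\leftarrow c_k^h+\frac{\bar h-h_k}{\eta\tau},\qquad h_k\leftarrow\bar h. \tag{2}
$$
A *cycle* consists of $\alpha$ rounds followed by
$$
c_k^\phi\leftarrow c_k^\phi+\frac{\bar\phi-\phi_k}{\eta\alpha\tau},\qquad \phi_k\leftarrow\bar\phi. \tag{3}
$$
This is Algorithm 4 of Gholami and Seferoglu (2025), with each aggregation placed at the end of its period. We have subtracted the mean of their control variates, which does not affect the local steps. For $\alpha=1$ it is SCAFFOLD. We denote the common model after $n$ cycles by $\hat\theta_n$.

### 3.3 Error Dynamics

Stack the clients' vectors in $\mathbb R^{Kd}$, let $F=\sum_kR_k(\theta_k)$, and identify $\theta^*$ with its stacked copy. Let $P$ and $Q$ be the orthogonal projections that extract $(h_k-\bar h)_k$ and $(\phi_k-\bar\phi)_k$. Then $PQ=0$ and $\nabla F(\theta^*)\in\operatorname{ran}(P+Q)$. Define
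$$
x=\theta-\theta^*,\qquad y=\eta\tau P(c-\nabla F(\theta^*)),\qquad b=\eta\tau Q(c-\nabla F(\theta^*)),
$$
$$
D(x)=\eta\tau\big[F(\theta^*+x)-F(\theta^*)-\langle\nabla F(\theta^*),x\rangle\big].
$$
The function $D$ is $m$-strongly convex and $s$-smooth, with minimum $D(0)=0$.

A cycle starts from $(x_0,y_0,b)$ with $Px_0=Qx_0=0$. In round $t$, let $z_t$ be the result of $\tau$ gradient steps of size $1/\tau$ on $D-\langle y_{t-1}+b,\cdot\rangle$, started at $x_{t-1}$. Then (2) and (3) become
$$
x_t=(I-P)z_t,\qquad y_t=y_{t-1}-Pz_t\qquad(1\le t\le\alpha), \tag{4}
$$
$$
x^+=(I-Q)x_\alpha,\qquad y^+=y_\alpha,\qquad b^+=b-Qx_\alpha/\alpha . \tag{5}
$$

## 4 Stability Bounds

We first identify periods for which the hybrid fails, and then periods for which it converges.

### 4.1 Divergence

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\alpha\ge2$ and $\eta\tau L\ge C\alpha$. Then there are two strongly convex, $L$-smooth client risks in dimension at most six, and an initial model, such that FedALS + SCAFFOLD with zero initial control variates satisfies*
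$$
\|\hat\theta_n-\theta^*\|=\Gamma^n\|\hat\theta_0-\theta^*\|>0\qquad\text{for all }n,
$$
*for some $\Gamma>1$. If $\alpha\ge100$, the risks can be taken quadratic in three parameters.*

*Proof:* See Appendix A. $\Box$

**Discussion.** Neither ingredient is unstable on these problems. A cycle of FedALS composes strict contractions with orthogonal projections, so FedALS converges to a possibly biased fixed point. SCAFFOLD converges to $\theta^*$ with period $\tau$ and with period $\alpha\tau$, by the single-period case of Theorem 5.1. The divergence therefore comes from using the two periods together.

### 4.2 Convergence

Let $V_n$ be the value of $V=\frac12\|x\|^2+\frac12\|\alpha b\|^2+\|y\|^2$ after $n$ cycles. Note that $V_n\ge\frac K2\|\hat\theta_n-\theta^*\|^2$.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $\alpha\ge2$, and suppose that either*

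1. *$\eta\tau L\le\max\{1/8,\ c\sqrt\alpha\}$, or*
2. *all $R_k$ are quadratic and $\eta\tau L\le c\,\alpha/\log\alpha$.*

*Then, for every initialization,*
$$
V_n\le(1+\rho)^{-n}V_0,\qquad \rho=\frac18\min\Big\{\eta\alpha\tau\mu,\ \frac1{\eta\alpha\tau L}\Big\}.
$$

*Proof:* See Appendix B. $\Box$

**Remark 4.3.** No bound on non-iidness is assumed. If also $\eta\alpha\tau\asymp1/\sqrt{\mu L}$, then $O(\sqrt{L/\mu}\,\log(1/\epsilon))$ extractor aggregations reduce $V$ by a factor $\epsilon$. This is the order that ProxSkip attains for full aggregations.

**Discussion.** Fix $\eta=1/L$ and the extractor period $T=\alpha\tau$. Stability is not monotone in the head period:

| Head period $\tau$ (a divisor of $T$) | Behavior |
|---|---|
| $\tau\le(c^2T)^{1/3}$ | converges on every problem |
| $\tau\le\sqrt{cT/\log T}$ | converges on every quadratic problem |
| $\sqrt{CT}\le\tau\le T/100$ | diverges on some quadratic problem |
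| $\sqrt{CT}\le\tau\le T/2$ | diverges on some problem |
| $\tau=T$ | converges on every problem |

Thus the two periods should be either equal or far apart. For quadratics of arbitrary condition number, "far apart" means $T\gtrsim\tau^2$, up to a logarithm.

## 5 FedALS + SCAFFOLD with Random Extractor Aggregation

The counterexamples exploit the fact that the extractor is always sampled at the same phase of the head's transient. The following variant removes that regularity at the same expected communication cost.

> **Algorithm 1.** In every round:
> 1. Each client takes $\tau$ local steps.
> 2. Apply the head update (2).
> 3. The server tosses an independent coin and applies the extractor update (3) with probability $1/\alpha$.

**Theorem 5.1.** *Let $U_t$ be the value of $\frac12(\|x\|^2+\|y\|^2+\|\alpha b\|^2)$ after $t$ rounds of Algorithm 1. For all $\tau,\alpha\ge1$,*
$$
\mathbb E\,U_t\le(1+\rho')^{-t}U_0,\qquad\rho'=\min\Big\{\frac{\eta\tau\mu}4,\ \frac1{(4\eta\tau L+2)\alpha^2}\Big\}.
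$$

*Proof:* See Appendix C. $\Box$

The proof is the ProxSkip argument applied to whole rounds. For $\eta\tau L\ge1$, the rate $\alpha\rho'$ has the same order as $\rho$. The case $\alpha=1$ is ordinary SCAFFOLD and serves only as a baseline.

## 6 Conclusion

Differentiated aggregation and drift correction can be unstable together when each is stable alone. A wide separation of the periods, or a random extractor schedule, restores convergence. For quadratics and $\alpha\ge100$, we located the critical value of $\eta\tau L$ up to a logarithmic factor. For general losses we only placed it between orders $\sqrt\alpha$ and $\alpha$. Our constants are not optimized, and we make no claim about the stochastic, non-convex experiments of Gholami and Seferoglu.

## Appendix A: Proof of Theorem 4.1

We begin with a lemma that reduces the construction to a single function.

**Lemma A.1.** *Let $\mathbb R^d=E_h\oplus E_\phi\oplus E_0$ be an orthogonal decomposition. Let $f$ be strongly convex and $s$-smooth, with $\nabla f(0)=0$. Run (4)–(5) with $D=f$ and with $P,Q$ the projections onto $E_h,E_\phi$, from any $x_0\in E_0$, $y_0\in E_h$, $b\in E_\phi$. Then there is a two-client problem with strongly convex, $L$-smooth risks and zero initial control variates for which $\hat\theta_n-\theta^*$ is the value of $x$ after $n$ cycles.*

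*Proof.* Let the head be $E_h$ and the extractor be $E_\phi\oplus E_0$. Let $J$ equal $-I$ on $E_h\oplus E_\phi$ and $I$ on $E_0$. Put
$$
R_1(\theta)=\frac{f(\theta)-\langle y_0+b,\theta\rangle}{\eta\tau},\qquad R_2(\theta)=R_1(J\theta).
$$
Then $\theta^*=0$. Starting from the common model $x_0$, the relations $\theta_2=J\theta_1$ and $c_2=Jc_1=-c_1$ are preserved. Aggregating the head erases the $E_h$ component of $\theta_1$, and aggregating the extractor erases its $E_\phi$ component. Hence client 1 follows the stated recursion. $\Box$

### A.1 Quadratic losses for $\alpha\ge100$

First take $E_0=0$, with scalar coordinates $(\phi,h)$. Let $\vartheta=5\pi/(6\alpha)$, and let $\Pi$ project onto $(\cos\vartheta,\sin\vartheta)$. Let $f$ be the quadratic form with Hessian $H=\frac1s\Pi+\frac s2(I-\Pi)$. Treating $x,y,b$ as scalars, a round gives
$$
z=A\,(x,0)^\top+G\,(b,y)^\top,\qquad A=(I-H/\tau)^\tau,\quad G=\frac1\tau\sum_{i<\tau}(I-H/\tau)^i .
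$$
Both $A$ and $G$ are within $2/s$ of $\Pi$ in operator norm.

Replace them by $\Pi$ for the moment, and set $\tilde y=y+b\cot\vartheta$. A round becomes
$$
(x,\tilde y)\mapsto\cos\vartheta\,(x\cos\vartheta+\tilde y\sin\vartheta,\ \tilde y\cos\vartheta-x\sin\vartheta).
$$
A cycle starts at $x=0$, and (5) subtracts $x_\alpha\cot\vartheta/\alpha$ from $\tilde y$. So the cycle multiplies $\tilde y$ by the number $\lambda$ in (1), and it fixes the line $\tilde y=0$ pointwise. For $\alpha\ge100$ we have $\cos^\alpha\vartheta\ge1-\alpha\vartheta^2/2\ge0.9657$ and $\vartheta\cot\vartheta\ge0.999$. Therefore
$$
\lambda\le-0.9657\Big(\frac{\sqrt3}2+0.999\cdot\frac3{5\pi}\Big)<-1.02 .
$$
The resulting cycle matrix $M_0$ on $(y,\alpha b)$ has $\det(I+M_0)=2(1+\lambda)<-0.04$.

In the coordinates $(x,y,\alpha b)$, this idealized round has norm at most $1+1/\alpha$, and the true round differs from it by at most $3/s$. Hence $\|M_0\|\le\sqrt2\,e$, and the true cycle matrix $M$ satisfies
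$$
\|M-M_0\|\le\sqrt2\,e\,(e^{3\alpha/s}-1).
$$
For $s\ge C\alpha$ with a large absolute constant $C$, we get $\det(I+M)<0$. So $M$ has a simple real eigenvalue below $-1$.

It remains to make the aggregated model diverge too. Let $v=(b,y)$ correspond to the unstable eigenvector. Let $\xi_0,\dots,\xi_{\alpha\tau-1}\in\mathbb R^2$ be the points at which gradients are evaluated during its cycle. Since $\xi_1=v/\tau$, the polynomial
$$
p(a)=\sum_{i<\alpha\tau}(1-a/\tau)^{\alpha\tau-1-i}\langle v,\xi_i\rangle
$$
is nonzero. Choose $a\in(0,1)$ with $p(a)\ne0$. Add a coordinate $\psi$ spanning $E_0$, and replace $f(\xi)$ by $f(\xi)+\frac a2\psi^2+\epsilon\psi\langle v,\xi\rangle$.

For small $\epsilon>0$, this function is strongly convex and $s$-smooth. The simple eigenvalue below $-1$ persists, and its eigenvector depends continuously on $\epsilon$. If that eigenvector had $\psi=0$, one cycle would give $\psi=-\frac\epsilon\tau(p(a)+o(1))\ne0$, a contradiction. So $\psi\neq0$, and Lemma A.1 applies.

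### A.2 General losses for every $\alpha\ge2$

Fix $\alpha\ge2$. We construct an example for all sufficiently large $s$ and all $\tau\ge s$. This completes the proof, because $C$ can be enlarged to cover the finitely many $\alpha<100$.

**Step 1: An auxiliary linear system.** For $\kappa>0$, put $A=e^{-\kappa}$ and $G=(1-e^{-\kappa})/\kappa$. Given a real number $\sigma$, consider
$$
u_t=\tfrac12(Au_{t-1}+Gg_{t-1}),\qquad g_t=g_{t-1}-u_t\qquad(1\le t\le\alpha), \tag{6}
$$
$$
u_0-u_\alpha=\sigma,\qquad\sum_{t=1}^\alpha u_t=\sigma/\alpha. \tag{7}
$$
In the unknowns $(u_0,Gg_0/2)$, the coefficients of (7) are polynomials in $(A,G)$, and the system is invertible at $A=G=0$. So for large $\kappa$ it has a unique solution, with $u_0=\mathcal M(\kappa)\sigma$ for a smooth function $\mathcal M$.

When $A=0$, we have $u_{t+1}=(1-G/2)u_t$ for $t\ge1$. Since $A$ is exponentially small,
$$
\mathcal M(\kappa)=1+\frac{(1-G/2)^{\alpha-1}}{\alpha\sum_{j<\alpha}(1-G/2)^j}+O(A)=1+\frac1{\alpha^2}-\frac{\alpha-1}{4\alpha^2\kappa}+O(\kappa^{-2}).
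$$
This is nonconstant because $\alpha\ge2$. Fix a large $\kappa\ge1$ with $\mathcal M(\kappa)>0$ and $\mathcal M'(\kappa)\ne0$.

**Step 2: The function.** On $\mathbb C^2\cong\mathbb R^4$, let
$$
\Theta(\xi,\nu)=\frac{\operatorname{Im}(\xi^2\bar\nu^2)}{|\xi|^2+|\nu|^2},\qquad\Theta(0,0)=0 .
$$
It is 2-homogeneous and smooth away from the origin, so its gradient is Lipschitz. The gradient vanishes when $\xi=0$, so $|\nabla\Theta|=O(|\xi|)$. Fix $\gamma>0$ so small that $\gamma\nabla\Theta$ is $\frac12$-Lipschitz and the numbers $\mathcal M_\pm=\mathcal M(\kappa\pm2\gamma)$ are positive and distinct.

Put $\varepsilon=s^{-3/4}$ and $\varepsilon'=\sqrt{1-\varepsilon^2}$. On $\mathbb C^3\cong\mathbb R^6$, define
$$
f(a,\xi,\zeta)=\frac{\varepsilon^2}2|a|^2+\frac\kappa2|\xi|^2+\frac s4|\zeta|^2+\gamma\,\Theta\big(\xi,\sqrt{s/2}\,\zeta\big).
$$
This function is strongly convex, and it is $s$-smooth for $s\ge\kappa+1$. With $\mathbf a=(1,0,0)$ and $\mathbf v=(0,1,-1)/\sqrt2$, let $E_h,E_\phi,E_0$ be the complex lines spanned by
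$$
\mathbf e_h=(0,1,1)/\sqrt2,\qquad\mathbf e_\phi=\varepsilon'\mathbf v+\varepsilon\mathbf a,\qquad\mathbf e_0=\varepsilon'\mathbf a-\varepsilon\mathbf v .
$$
Since $f(wx)=|w|^2f(x)$ for $w\in\mathbb C$, the cycle map commutes with complex scalars. It therefore suffices to find a state with $x_0\neq0$ that one cycle multiplies by $1+\varepsilon\sigma$, where $\operatorname{Re}\sigma>0$.

**Step 3: One round as $s\to\infty$.** Identify $y$ and $b$ with their complex coordinates, and normalize $b=1/\alpha$. Write
$$
x_0=\psi\,\mathbf e_0,\qquad x_t=a_t\mathbf a+\varepsilon u_t\mathbf v,\qquad g_t=(y_t+\varepsilon'b)/\varepsilon .
$$
Thus $u_0=-\psi$. All estimates below are uniform in $\tau\ge s$ and in bounded $(\psi,g_0)$.

Round $t$ starts at $\xi=-\zeta=\varepsilon u_{t-1}/\sqrt2$. The vector $y_{t-1}\mathbf e_h+b\,\mathbf e_\phi$ has $\xi$-coordinate $\varepsilon g_{t-1}/\sqrt2$ and $\zeta$-coordinate $B=-\sqrt2/\alpha+O(\varepsilon)$. Since $|\nabla_\xi f|=O(|\xi|)$, we have $\xi=O(\varepsilon)$ throughout the round.

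Let $\delta_i$ be the value of $\frac s2\zeta-B$ after $i$ local steps. Then
$$
\delta_{i+1}=\Big(1-\frac s{2\tau}\Big)\delta_i+\frac s{2\tau}\,O(\varepsilon\sqrt s),\qquad\text{so}\qquad|\delta_i|\le O(s)\,e^{-si/(2\tau)}+O(s^{-1/4}).
$$
For $i\ge\tau/\sqrt s$, it follows that $\nu=\sqrt{s/2}\,\zeta=\sqrt{2/s}\,(B+o(1))$. Hence $|\xi|/|\nu|\to0$ and $\bar\nu^2/|\nu|^2\to1$. At these steps $\nabla_\xi f=\Lambda\xi+o(\varepsilon)$, where $\Lambda$ is the Hessian of $\frac\kappa2|\xi|^2+\gamma\operatorname{Im}\xi^2$. The real-linear map $\Lambda$ has eigenvalues $\kappa\pm2\gamma$ and eigenvectors $e^{\pm i\pi/4}$.

The earlier steps move $\xi$ by only $o(\varepsilon)$. As $\tau\to\infty$, the round therefore ends at
$$
\xi=\frac\varepsilon{\sqrt2}\big(e^{-\Lambda}u_{t-1}+\Lambda^{-1}(I-e^{-\Lambda})g_{t-1}\big)+o(\varepsilon),\qquad\zeta=O(1/s)=o(\varepsilon).
$$
Taking components along $\mathbf v$ and $\mathbf e_h$ shows that $(u_t,g_t)$ obeys (6) up to $o(1)$, with $\Lambda$ in place of $\kappa$.

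**Step 4: One cycle.** The coordinate $a$ is decoupled during the rounds, so $a_\alpha=\psi+\varepsilon+O(\varepsilon^2)$. By (5),
$$
\psi^+=\psi+\varepsilon+O(\varepsilon^2),\qquad\alpha b^+=1+\varepsilon(u_0-u_\alpha)+O(\varepsilon^2),\qquad g^+=g_\alpha+\frac{u_0-u_\alpha}\alpha+O(\varepsilon).
$$
We seek $(\psi,g_0,\sigma)\in\mathbb C^3$ such that
$$
\frac{\psi^+-\psi}\varepsilon=\sigma\psi,\qquad\frac{\alpha b^+-1}\varepsilon=\sigma,\qquad g^+=(1+\varepsilon\sigma)g_0 . \tag{8}
$$
These equations are continuous. They converge locally uniformly to a system equivalent to (7) together with $\sigma u_0=-1$.

Write $\sigma=\sigma_+e^{i\pi/4}+\sigma_-e^{-i\pi/4}$ with real $\sigma_\pm$. By Step 1, (7) determines $(u_0,g_0)$ uniquely, and $u_0=\mathcal M_+\sigma_+e^{i\pi/4}+\mathcal M_-\sigma_-e^{-i\pi/4}$. The equation $\sigma u_0=-1$ becomes
$$
\mathcal M_+\sigma_+^2=\mathcal M_-\sigma_-^2,\qquad(\mathcal M_++\mathcal M_-)\,\sigma_+\sigma_-=-1 .
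$$
It has two opposite solutions. Since $\mathcal M_+\ne\mathcal M_-$, one of them has $\operatorname{Re}\sigma=(\sigma_++\sigma_-)/\sqrt2>0$. The Jacobian there is $2(\mathcal M_++\mathcal M_-)(\mathcal M_+\sigma_+^2+\mathcal M_-\sigma_-^2)\ne0$.

By Brouwer's theorem, a nondegenerate zero of a smooth map persists under uniformly small continuous perturbations. So for large $s$, (8) has a solution with $\operatorname{Re}\sigma>0$ and $\psi\ne0$. Lemma A.1 gives the theorem with $\Gamma=|1+\varepsilon\sigma|$. $\Box$

## Appendix B: Proof of Theorem 4.2

We first prove three lemmas. We repeatedly use
$$
\frac{\|u\|^2}a+\frac{\|v\|^2}{a'}\ge\frac{\|u\pm v\|^2}{a+a'}\qquad(a,a'>0). \tag{9}
$$

**Lemma B.1.** *Let $f$ be convex and $s$-smooth, with $s\le\tau$. Let $z$ result from $\tau$ gradient steps of size $1/\tau$ started at $x$. For every $u$,*
$$
f(z)-f(u)+\tfrac12\|\nabla f(z)\|^2+\tfrac1{2s}\|x-z-\nabla f(u)\|^2\le\tfrac12\|x-u\|^2-\tfrac12\|z-u\|^2 .
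$$

*Proof.* Let $\xi_i$ be the iterates and $g_i=\nabla f(\xi_i)$. The standard inequality
$$
f(u)\ge f(v)+\langle\nabla f(v),u-v\rangle+\tfrac1{2s}\|\nabla f(u)-\nabla f(v)\|^2
$$
gives
$$
\tfrac\tau2\|\xi_i-u\|^2-\tfrac\tau2\|\xi_{i+1}-u\|^2\ge f(\xi_i)-\tfrac1{2\tau}\|g_i\|^2-f(u)+\tfrac1{2s}\|g_i-\nabla f(u)\|^2 .
$$
Since $s\le\tau$, it also gives $f(\xi_i)\ge f(\xi_{i+1})+\frac1{2\tau}(\|g_i\|^2+\|g_{i+1}\|^2)$. A gradient step is nonexpansive, so $\|g_i\|$ is nonincreasing. Hence
$$
f(\xi_i)-\tfrac1{2\tau}\|g_i\|^2\ge f(z)+\tfrac{2(\tau-i)-1}{2\tau}\|g_\tau\|^2 .
$$
Substitute this, average over $0\le i<\tau$, and apply Jensen's inequality with $\frac1\tau\sum_{i<\tau}g_i=x-z$. $\Box$

Within one cycle, define $D_b=D-\langle b,\cdot\rangle$, $r_t=\nabla D_b(z_t)-y_{t-1}$, and
$$
\ell_t=D_b(z_t)+\tfrac12\|r_t\|^2+\tfrac12\|y_t\|^2-\tfrac12\|y_{t-1}\|^2,\qquad\Sigma=\sum_{t=1}^\alpha\|y_t\|^2,\qquad q=\frac s{s+1},
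$$
$$
X_{ij}=\tfrac12\|x_i-x_j\|^2,\qquad Y_{ij}=\tfrac12\|y_i-y_j\|^2,\qquad Z_{ij}=X_{ij}+Y_{ij}.
$$

**Lemma B.2.** *For all $1\le i,j\le\alpha$,*
$$
\ell_j\le\tfrac12\|x_{j-1}\|^2-\tfrac12\|x_j\|^2-\tfrac1{2s}\big(\|y_j\|^2+\|b+x_{j-1}-x_j\|^2\big), \tag{10}
$$
$$
\ell_j-\ell_i\le X_{i,j-1}-X_{ij}+qY_{i-1,j}-Y_{ij}, \tag{11}
$$
$$
D(z_j)+\tfrac12\|r_j\|^2\ge\tfrac m4\|z_j\|^2+\tfrac1{4s+2}\big(\|y_{j-1}\|^2+\|b\|^2\big). \tag{12}
$$

*Proof.* Apply Lemma B.1 to $D_b-\langle y_{j-1},\cdot\rangle$. Use $z_j=x_j+y_{j-1}-y_j$ and the orthogonality of every $x_t$ to every $y_{t'}$. This gives, for all $u$,
$$
\ell_j\le D_b(u)-\langle y_j,u\rangle+\tfrac12\|x_{j-1}-u\|^2-\tfrac12\|x_j-u\|^2-\tfrac1{2s}\|y_j+x_{j-1}-x_j-\nabla D_b(u)\|^2 .
$$
Taking $u=0$ yields (10). Taking $u=z_i$, and keeping only the $P$-component of the last term, yields
$$
\ell_j-\ell_i\le X_{i,j-1}-X_{ij}+Y_{i-1,j}-Y_{ij}-\tfrac12\|Pr_i\|^2-\tfrac1{2s}\|y_j-y_{i-1}-Pr_i\|^2 .
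$$
Now (9) gives (11). Finally, strong convexity and smoothness give $D(z_j)\ge\frac m4\|z_j\|^2+\frac1{4s}\|\nabla D(z_j)\|^2$. Since $\nabla D(z_j)=r_j+y_{j-1}+b$, (9) gives (12). $\Box$

The next lemma reduces the theorem to comparing the last $\ell_t$ with the average.

**Lemma B.3.** *Suppose that $s\le1/8$ or $\alpha\ge8s+4$, and that*
$$
\alpha\,(\ell_\alpha+4sY_{\alpha-1,\alpha})\le\sum_{t=1}^\alpha\ell_t+\|y_0\|^2+\frac\Sigma{4s}. \tag{13}
$$
*Then $V\ge(1+\rho)V^+$.*

*Proof.* By (5), $V^+=\frac12\|x_\alpha-\alpha b\|^2+\|y_\alpha\|^2$. Hence
$$
V-V^+=\tfrac12\|x_0\|^2-\tfrac12\|x_\alpha\|^2+\alpha\langle b,z_\alpha\rangle+\|y_0\|^2-\|y_\alpha\|^2 .
$$
Sum (10), using Cauchy–Schwarz and $Q\sum_j(b+x_{j-1}-x_j)=\alpha b^+$. Then apply (13) to get
$$
V-V^+\ge\alpha\big[\ell_\alpha+\langle b,z_\alpha\rangle+4sY_{\alpha-1,\alpha}\big]+\frac\Sigma{4s}-\|y_\alpha\|^2+\frac{\|\alpha b^+\|^2}{2\alpha s}.
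$$
By (12), the bracket is at least
$$
\tfrac m4\|x^+\|^2+\tfrac12\|y_\alpha\|^2-\tfrac s{2s+1}\|y_{\alpha-1}\|^2+2s\|y_\alpha-y_{\alpha-1}\|^2\ \ge\ \tfrac m4\|x^+\|^2+\tfrac1{8s+4}\|y_\alpha\|^2 .
$$
The last step uses $\|y_{\alpha-1}\|^2\le(1+\frac1{4s})\|y_\alpha\|^2+(1+4s)\|y_\alpha-y_{\alpha-1}\|^2$. Under either hypothesis, $\frac\alpha{8s+4}+\frac1{4s}-1\ge\frac1{8s}$. Therefore
$$
V-V^+\ge\frac{\alpha m}4\|x^+\|^2+\frac{\|\alpha b^+\|^2}{2\alpha s}+\frac{\|y^+\|^2}{8s}\ge\rho V^+.\qquad\Box
$$

To verify (13), we sum (11) with weights $w_{ij}\ge0$ supported on $1\le i<j\le\alpha$. Reindexing gives
$$
\sum_{i<j}w_{ij}(\ell_j-\ell_i)\le\sum_jw_{1j}Y_{0j}-\sum_{i<j}\Big[(w_{ij}-w_{i,j+1})X_{ij}+(w_{ij}-qw_{i+1,j})Y_{ij}\Big]. \tag{14}
$$
We bound the first sum on the right by $Y_{0j}\le\|y_0\|^2+\|y_j\|^2$.

Let $A_n$ be the average of the last $n$ values of $\ell_t$, and let $a_i=\frac\alpha{(\alpha-i)(\alpha-i+1)}$. Telescoping the differences $A_{\alpha-i}-A_{\alpha-i+1}$ gives
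$$
\alpha A_n-\sum_t\ell_t=\sum_{i\le\alpha-n}a_i\sum_{j>i}(\ell_j-\ell_i),\qquad\frac{a_i}{a_{i+1}}=\frac{\alpha-i-1}{\alpha-i+1}. \tag{15}
$$

There are three cases. In the last two, $s>1/8$, so a small $c$ makes both $\alpha$ and $\alpha/s$ as large as needed. In particular, $\alpha\ge8s+4$.

### B.1 The case $s\le1/8$

Take $w_{ij}=a_i$. Since $q\le1/3\le a_i/a_{i+1}$, every bracket in (14) is nonnegative. The coefficient of $Y_{\alpha-1,\alpha}$ there is $\alpha/2\ge4s\alpha$. The first sum on the right is at most $\|y_0\|^2+\Sigma$. So (15) with $n=1$ gives (13).

### B.2 Quadratic losses with $1/8<s\le c\alpha/\log\alpha$

Write $E_t=Z_{t-1,t}$. The rounds are linear in $(x,y,b)$, so the increments $(x_t-x_{t-1},\,y_t-y_{t-1})$ follow (4) with $b=0$. Applying (10) to them, and using $D\ge0$, gives
$$
E_t+Y_{t-1,t}/s\le E_{t-1}\qquad(t\ge2).
$$
Inequality (11) and $Y_{t-2,t}\le2Y_{t-2,t-1}+2Y_{t-1,t}$ give
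$$
\ell_t-\ell_{t-1}\le-X_{t-1,t}+Y_{t-1,t}+2Y_{t-2,t-1}.
$$
Set $W_t=\ell_t+2Y_{t-1,t}+4sE_t$ and $N=\lceil4s+2\rceil$. Then
$$
W_t\le W_{t-1}-E_t,\qquad W_t\le\ell_t+NE_t .
$$
Summing over a block $t_0<t\le t_0+N$ with $t_0\geq1$ gives
$$
NW_{t_0+N}\le\sum_tW_t\le\sum_t\ell_t+N(W_{t_0}-W_{t_0+N}).
$$
So $W_{t_0+N}$ is at most the mean of $W_{t_0}$ and the block average of $\ell_t$.

Let $J=\lceil\log_2(2\alpha^3)\rceil$. For small $c$, we have $(J+1)N\le\alpha-2$. Let $B_1,\dots,B_{J+1}$ be the block averages of $\ell_t$, counted backward from $\alpha$. Iterate over $J$ blocks, and use $W_{\alpha-JN}\le B_{J+1}+NE_2$. This gives
$$
W_\alpha\le\sum_{i=1}^J2^{-i}B_i+2^{-J}B_{J+1}+\frac{E_2}{2\alpha^2}. \tag{16}
$$
The block weights are nonincreasing and sum to one. The first two terms on the right therefore form a convex combination of $A_N,A_{2N},\dots,A_{(J+1)N}$.

For $N\le n\le\alpha-2$, use (14) with $w_{ij}=a_i\mathbf 1\{i\le\alpha-n\}$. All brackets are nonnegative because $q\le n/(n+2)$. Keep the terms $X_{1\alpha}$ and $X_{2\alpha}$, whose sum is at least $X_{12}/2$. By (15),
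$$
\alpha A_n\le\sum_t\ell_t+\|y_0\|^2+\frac\Sigma{\alpha-1}-\frac{X_{12}}{2\alpha}.
$$
Since $E_2\le X_{12}+\Sigma$, (16) now yields $\alpha W_\alpha\le\sum_t\ell_t+\|y_0\|^2+3\Sigma/\alpha$. This implies (13) once $\alpha\ge12s$.

### B.3 General losses with $1/8<s\le c\sqrt\alpha$

The increments no longer follow (4), so we control them by a random walk. Put $n=\lceil\sqrt\alpha\,\rceil$ and $\beta=1-1/n$. For small $c$, we have $q\le1-6/n$ and $6\le n\le\alpha/8$. Below, $C_1,C_2,\dots$ are absolute constants.

**Step 1: Weights.** For $1\le i<j\le\alpha$, define
$$
\chi(i)=2n+\min\{i,\alpha-i\},\qquad w'_{ij}=\frac{\chi(i)\beta^{j-i}}{8n^2},\qquad\mathcal E=\frac1n\sum_{i<j}w'_{ij}Z_{ij}.
$$
We have $w'_{i,j+1}\le\beta w'_{ij}$. Also $qw'_{i+1,j}\le\beta w'_{ij}$, because $q(1+\frac1{2n})\le\beta^2$. So the brackets in (14) for $w'$ sum to at least $\mathcal E$.

Let $\omega_t=\sum_jw'_{tj}-\sum_iw'_{it}$. Then $\sum_t\omega_t=0$, and
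$$
\omega_t=\frac1{8n^2}\sum_{l\ge1}\beta^l\big[\chi(t)\mathbf 1\{t+l\le\alpha\}-\chi(t-l)\mathbf 1\{l<t\}\big].
$$
Each bracket here has absolute value at most $2n+2l$, so $|\omega_t|\le\frac12$. When $t$ increases by one, a bracket changes by at most $2$, unless $l=t$ or $l=\alpha-t$. For those two values we use $\beta^l(n+l)\le n$. This gives $|\omega_{t+1}-\omega_t|\le\frac5{4n}$. Hence $\pi_t=1-\omega_t$ satisfies
$$
\tfrac12\le\pi_t\le\tfrac32,\qquad\pi_{t+1}-\pi_t\le3\pi_t/n .
$$

For $t<\alpha$, define $v_t$ recursively by $(\alpha-t)v_t=\pi_t+\sum_{i<t}v_i$. Comparing the coefficients of each $\ell_t$ shows that $w_{ij}=v_i+w'_{ij}$ satisfies
$$
\sum_{i<j}w_{ij}(\ell_j-\ell_i)=\alpha\ell_\alpha-\sum_t\ell_t,\qquad\sum_jw_{1j}=1 .
$$
The recursion is monotone in $\pi$, and $\pi\equiv1$ produces $a_t$. So $v_t\le\frac32a_t$. In particular, $w_{1j}\le1/n$ for large $\alpha$.

For $\nu=\alpha-t\ge2$, the recursion and $\pi_t\le\nu v_t$ give
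$$
(\nu-1)v_{t+1}=(\nu+1)v_t+\pi_{t+1}-\pi_t\le(\nu+1+3\nu/n)\,v_t .
$$
If $\nu\ge n$, then $v_{t+1}\le(1+6/n)v_t$, so $qv_{t+1}\le v_t$. If $2\le\nu<n$, then $v_{t+1}-v_t\le15\alpha/\nu^3$. Therefore (14) gives
$$
\alpha\ell_\alpha-\sum_t\ell_t\le\|y_0\|^2+\frac\Sigma n-\mathcal E+\sum_{\nu=2}^{n-1}\frac{15\alpha}{\nu^3}\sum_{j>\alpha-\nu}Y_{\alpha-\nu,j}. \tag{17}
$$

**Step 2: The last $n$ rounds.** We claim that
$$
Z_{ij}\le C_1\frac{j-i}{\alpha n}\,\mathcal E\qquad(\alpha-n\le i<j\le\alpha). \tag{18}
$$
Adding (11) for $(i,j)$ and for $(j,i)$ gives, for all $1\le i<j\le\alpha$,
$$
Z_{ij}\le\tfrac12\big(Z_{i-1,j}+Z_{i,j-1}\big).
$$
Start at $(i,j)$ and repeatedly decrease one of the two indices, chosen uniformly. Stop on the diagonal, where $Z=0$. For each integer $M\in[\alpha/2,3\alpha/4]$, the value $Z_{ij}$ is at most the expectation of $Z$ after $M$ steps. A surviving endpoint $(I,J)$ satisfies $\alpha/8\le I\le3\alpha/4$, so $\chi(I)\ge\alpha/8$.

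The difference of the indices is a simple random walk killed at zero. Let $p_M$ be the law of the free walk after $M$ steps, and put $l_0=j-i$ and $l=J-I$. By reflection, the probability of ending at $(I,J)$ is $p_M(l-l_0)-p_M(l+l_0)$.

The standard binomial estimate $p_M(k)\le C_2M^{-1/2}e^{-k^2/(C_2M)}$ gives, for $k\ge-n$,
$$
|p_M(k)-p_M(k+2)|=\frac{2|k+1|}{M+k+2}\,p_M(k)\le\frac{C_3}\alpha e^{-2|k|/n}.
$$
Summing $l_0\le n$ such differences bounds the endpoint probability by $C_4l_0\beta^l/\alpha$. Each pair $(I,J)$ arises for only one $M$. Averaging over $M$ therefore gives
$$
Z_{ij}\le\frac{C_5l_0}{\alpha^2}\sum_{\substack{\alpha/8\le I\le3\alpha/4\\ J>I}}\beta^{J-I}Z_{IJ}\le\frac{C_5l_0}{\alpha^2}\cdot\frac{64n^3}\alpha\,\mathcal E .
$$
This proves (18), since $n^4\le16\alpha^2$.

**Step 3: Conclusion.** By (18), the last sum in (17) and the term $4s\alpha Y_{\alpha-1,\alpha}$ together are at most
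$$
C_1\,\frac{15\log n+4s}n\,\mathcal E .
$$
This is at most $\mathcal E$ for small $c$. Since $n\ge4s$, (13) follows.

In all three cases Lemma B.3 applies to every cycle, which proves Theorem 4.2. $\Box$

## Appendix C: Proof of Theorem 5.1

Consider one round started at $(x_0,y_0,b)$. The proof of Lemma B.2 uses $Px_0=0$ but not $Qx_0=0$, so the lemma applies.

An extractor aggregation replaces $\frac12\|x_1\|^2+\frac12\|\alpha b\|^2$ by $\frac12\|x_1-\alpha b\|^2$. It occurs with probability $1/\alpha$, so, conditionally on the current state,
$$
\mathbb E\,U^+=\tfrac12\big(\|x_1\|^2+\|y_1\|^2+\|\alpha b\|^2\big)-\langle b,x_1\rangle\le\|x_1\|^2+\tfrac12\|y_1\|^2+\|\alpha b\|^2 .
$$
By (10) and then (12),
$$
U-\mathbb E\,U^+\ge D(z_1)+\tfrac12\|r_1\|^2+\frac{\|y_1\|^2}{2s}\ge\frac m4\|x_1\|^2+\frac{\|y_1\|^2}{2s}+\frac{\|\alpha b\|^2}{(4s+2)\alpha^2}\ge\rho'\,\mathbb E\,U^+ .
$$
Taking expectations and iterating proves the theorem. $\Box$
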